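# STOCHASTIC FISTA ALGORITHMS: HOW MUCH FASTER CAN A LINEAR SCHEME BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With Monte Carlo gradients, FISTA and the averaged Proximal-Gradient algorithm both need about $\delta^{-2}$ draws to reach a precision $\delta$ on the worst convex problem. We ask what an algorithm with this guarantee can gain on strongly convex problems. Our lower bound covers every linear scheme, and so every choice made in advance of step sizes, inertia, batch sizes and gradient smoothing. It concerns the points at which the draws are made, not a post-processed output. If the worst-case error after $N$ draws is $O(N^{-1/2})$, then the mean error at these points is at least of order $N^{-3/4}$ on a strongly convex quadratic. Stochastic FISTA reaches this exponent, even with biased Markov chain Monte Carlo (MCMC) gradients. With a constant step size and polynomial batch sizes, slower polynomial inertial sequences do not. We also prove that the gains at different curvatures obey a Kraft inequality. For large budgets fixed in advance, a FISTA with several inertial terms achieves, up to constants, every profile of gains that this inequality allows.

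*Index Terms*— Stochastic Approximation, Proximal-Gradient algorithms, Nesterov acceleration, Monte Carlo cost, Lower bounds.

## 1. INTRODUCTION

Penalized inference with an intractable likelihood leads to the problem

$$\mathrm{argmin}_{\theta\in\mathbb R^d}\ \big(f(\theta)+g(\theta)\big),\tag{1}$$

which we consider under the following condition.

**A1** *$g:\mathbb R^d\to[0,+\infty]$ is proper, convex and lower semi-continuous, with domain $\Theta$; $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The initial value $\theta_0\in\Theta$ is within distance $R$ of a minimizer $\theta_\star$.*

Set $F:=f+g-\min(f+g)$. At iteration $n$, the gradient at a point $\vartheta_n$ is replaced with an average $H_n$ of $m_n$ Monte Carlo draws. Let $\mathcal F_{n-1}$ denote the past of the algorithm.

**A2** *The error $\eta_n:=H_n-\nabla f(\vartheta_n)$ satisfies $\mathbb E\|\eta_n\|^2\le\sigma^2/m_n$ and $\mathbb E\|\mathbb E[\eta_n|\mathcal F_{n-1}]\|^2\le\sigma^2/m_n^2$, for some $\sigma>0$.*

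A2 allows a bias. It follows from [1, Eqs. (13)-(14)], which hold for MCMC samplers under the ergodicity conditions of [3, Proposition 5].

Fort, Risser, Atchadé and Moulines [1] showed that a stochastic perturbation of FISTA [2] keeps the rate $O(n^{-2})$ when $m_n$ is slightly larger than $n^3$. Up to logarithms, its Monte Carlo cost is then $\delta^{-2}$, as for the averaged Proximal-Gradient algorithm, and they concluded that the two methods are equivalent. They also asked whether a slower inertial sequence, or a smoothed gradient, would do better.

The cost $\delta^{-2}$ is optimal in the worst case (see [5]), so a better exponent can only be found on easier problems. Our contribution is to determine how much a linear scheme can gain along its trajectory on strongly convex problems, while keeping the worst-case guarantee. Section 2 defines the class of algorithms. Sections 3 and 4 state the results, and Section 5 proves them.

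## 2. LINEAR SCHEMES AND A FAMILY OF TEST PROBLEMS

Perturbed FISTA (P-FISTA) starts from $\theta_{-1}=\theta_0$ and $t_0=t_1=1$, and iterates for $n\ge1$

$$\vartheta_n:=\theta_{n-1}+\beta_n(\theta_{n-1}-\theta_{n-2}),\qquad \beta_n:=(t_{n-1}-1)/t_n,\tag{2}$$

$$\theta_n:=\mathrm{Prox}_{\gamma_n,g}(\vartheta_n-\gamma_nH_n),\tag{3}$$

where $\mathrm{Prox}_{\gamma,g}(x)$ minimizes $g+\|\cdot-x\|^2/(2\gamma)$. The choice $t_n=1$ gives the Perturbed Proximal-Gradient algorithm (P-PG).

For $\lambda\in]0,L]$, the *test problem* of curvature $\lambda$ is

$$d=1,\qquad f(\theta)=\lambda\theta^2/2,\qquad g=0,\qquad\theta_0=R.$$

The $k$-th draw, made at a point $x_k$, returns $Y_k=\lambda x_k+\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussian variables. Both A1 and A2 hold.

A *linear scheme* with budget $N$ is an algorithm whose simulation points and output, on the test problems, have the form

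$$x_k=R-\sum_{l<k}\mathsf K_{kl}Y_l\quad(1\le k\le N),\qquad\hat\theta=R-\sum_{l\le N}b_lY_l.\tag{4}$$

The coefficients are arbitrary deterministic real numbers which do not depend on $\lambda$. They may depend on $N,L,R,\sigma$, and they may be tuned in favor of a particular curvature.

This class contains P-FISTA for all deterministic sequences $\gamma_n,t_n,m_n$, followed by any weighted averaging: a batch consists of $m_n$ equal points $x_k=\vartheta_n$. It also contains the smoothed gradient of [1, Eq. (21)] and [4], with or without inertia, and recursions with unlimited memory.

We compare the precision of the output on the worst test problem with the mean error along the trajectory on a given one,

$$\mathcal M(\lambda):=\frac1N\sum_{k=1}^N\mathbb E_\lambda[F(x_k)].$$

The second quantity limits any rate of convergence that holds at all times for the simulation points. When no worst-case guarantee is required, stochastic gradient descent with steps $1/(\mu k)$ gives $\mathcal M(\mu)=O(\ln N/N)$.

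## 3. A LOWER BOUND, AND THE PLACE OF PERTURBED FISTA

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1** *Consider a linear scheme with budget $N$ such that $\mathbb E_\lambda[F(\hat\theta)]\le\delta$ for all $\lambda\in]0,L]$. Set $\mu_j:=4^j\delta/R^2$, let $J$ be the largest integer with $\mu_J\le L$, and set $\mathcal M_j:=\sup_{\lambda\in[\mu_j,L]}\mathcal M(\lambda)$.*

*a) For every $\mu\in[\mu_5,L]$,*

$$\mathcal M(\mu)\ \ge\ c\,\frac{\sigma^2R}{N\sqrt{\mu\delta}}.\tag{5}$$

*b) Moreover,*

$$\sum_{j=5}^J\frac{2^{-j}}{\mathcal M_j}\ \le\ C\,\frac{N\delta}{\sigma^2R^2}.\tag{6}$$

Suppose that a linear scheme is run indefinitely, with a worst-case error $O(N^{-\mathsf p})$ after $N$ draws, where $\mathsf p>0$. Suppose also that $\mathbb E_\mu[F(x_k)]=O(k^{-\mathsf q})$ for a single $\mu\in]0,L]$. Then (5) gives

$$\mathsf q\le1-\mathsf p/2.\tag{7}$$

The optimal exponent $\mathsf p=1/2$ thus forces $\mathsf q\le3/4$: the exponent of the Monte Carlo cost is at least $4/3$. The same restriction holds for the iterates $\theta_n$ in (2), provided that $\beta_n$ is bounded and the cumulated budget grows by a bounded factor per iteration. Indeed, on a test problem, $F(\vartheta_n)$ is then at most a multiple of $F(\theta_{n-1})+F(\theta_{n-2})$.

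Theorem 1 has two limits. It does not cover algorithms that tune themselves from the observed gradients, such as [7]. Nor does it prevent a post-processed output from converging faster, as Polyak-Ruppert averages do on quadratics [6].

Earlier results of this type deal with particular recursions. The effect of polynomial step sizes on convex and strongly convex rates is analyzed in [8]. For least squares, [9] shows that every step-size sequence loses, infinitely often, a factor depending on the condition number. The exact worst case of the last iterate of P-PG with unbiased gradients is computed in [10]. A trade-off between speed and noise amplification is proved in [11] for two-step momentum with constant parameters. To our knowledge, (5) and (6) are the first such trade-offs for arbitrary time-varying coefficients and arbitrary memory.

As in the noiseless lower bounds of [12], we view the bias of $\hat\theta$ as a polynomial in $\lambda$. Its degree may be as large as $N$, which is too large to be of use. The key property is that, by an inequality of Carleman [13], a small value of $\mathcal M(\mu)$ limits the growth of this polynomial in the complex plane. Part b) is a time-varying analogue of Bode's relations between gain and phase [14].

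We now locate P-FISTA with respect to (7).

**Theorem 2** *Assume A1 and A2. Run P-FISTA with $\gamma_n=1/L$, a non-decreasing sequence $m_n$, and $t_n=((n+1)/2)^{\mathsf s}$ for $n\geq 1$, where $\mathsf s\in[0,1]$.*

*a) If $\sum_nt_n^2/m_n<\infty$, then $\mathbb E F(\theta_n)=O(n^{-2\mathsf s})$, and a deterministic convex combination $\bar\theta_n$ of $\theta_1,\dots,\theta_n$ satisfies $\mathbb EF(\bar\theta_n)=O(n^{-1-\mathsf s})$. Both bounds are uniform over the problems with given $L,R,\sigma$.*

*b) If $m_{n+1}/m_n\to1$ and $f$ is strongly convex, then $\mathbb EF(\theta_n)=O(1/m_n)$. When $\Theta$ is bounded, strong convexity on bounded sets is enough.*

*c) For every $n$ and every deterministic convex combination $\bar\theta_n$ of $\theta_1,\dots,\theta_n$, some test problem has $\mathbb EF(\bar\theta_n)\ge LR^2/(16n^{1+\mathsf s})$. The test problem of curvature $L$, with the added constraint $\theta\ge0$, has $\mathbb EF(\bar\theta_n)\ge\sigma^2/(4\pi Lm_n)$.*

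Part a) is essentially the analysis of [1]; see [15] for deterministic perturbations. Part b) is a perturbed version of the linear convergence of FISTA with an unknown modulus of strong convexity [16]. It applies to the binary graphical model of [1] when $\Theta$ is bounded.

Take $\mathsf s=1$ and $m_n\sim n^3(\ln n)^2$, as in [1]. The worst-case error is at most $\delta$ with $\delta$ of order $n^{-2}$. On a fixed test problem, part b) gives

$$N\mathcal M(\mu)=\sum_{k\le n}m_k\,\mathbb EF(\vartheta_k)=O(n)=O(\delta^{-1/2}).$$

Hence P-FISTA meets (5) up to a factor that does not depend on $n$.

More generally, let $m_n\sim n^{\mathsf c}(\ln n)^{\mathsf b}$, and ignore logarithmic factors. By part c), the worst-case cost $\delta^{-2}$ requires $\mathsf c\le1+2\mathsf s$. By part a), it is obtained with $\mathsf c=1+2\mathsf s$ and $\mathsf b>1$. By parts b) and c), the cost over strongly convex problems has the exponent $1+1/\mathsf c$, with or without averaging. Its best value is therefore $(2+2\mathsf s)/(1+2\mathsf s)$.

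| Inertial sequence | Cost, convex | Cost, strongly convex |
|---|---|---|
| $t_n=1$ (P-PG, averaging allowed) | $\delta^{-2}$ | $\delta^{-2}$ |
| $t_n$ of order $\sqrt n$ | $\delta^{-2}$ | $\delta^{-3/2}$ |
| $t_n$ of order $n$ | $\delta^{-2}$ | $\delta^{-4/3}$ |

The equivalence between P-FISTA and averaged P-PG thus fails on strongly convex composite problems. A slower inertia worsens the exponent, and by (7) gradient smoothing cannot improve it. These conclusions are asymptotic, and do not exclude the gains over short runs observed in [1, Section 4].

## 4. BEYOND A SINGLE INERTIAL SEQUENCE

Let $\delta_N:=\sigma R/\sqrt N$, which is the order of the minimax error for large $N$. In this section, $\mu_j$, $J$ and $\mathcal M_j$ are defined with $\delta=\delta_N$. Call $\Gamma_j:=\delta_N/\mathcal M_j$ the *gain* at curvature $\mu_j$. If a linear scheme has a worst-case error at most $4^l\delta_N$ for an integer $l\ge0$, then (6) becomes, after a shift of the index,

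$$\sum_{j=l+5}^J2^{-j}\,\Gamma_j\le C\,2^l.\tag{8}$$

This has the form of Kraft's inequality for prefix codes. We now show that, up to constants, it is the only constraint on the gains.

Fix non-negative weights $w_0,\dots,w_J$ with sum one. Set $\rho_{0,k}:=1$, and $\rho_{l,k}:=k/(k+2^l)$ for $l\ge1$. Starting from $y_{l,0}=0$, iterate

$$\begin{aligned}\tilde z_k&:=\theta_0+\sum_lw_l\,\rho_{l,k}\,y_{l,k-1},&\vartheta_k&:=(1-t_k^{-1})\theta_{k-1}+t_k^{-1}\tilde z_k,\\ \theta_k&:=\mathrm{Prox}_{\gamma_k,g}(\vartheta_k-\gamma_kH_k),\quad&y_{l,k}&:=\rho_{l,k}\,y_{l,k-1}+t_k(\theta_k-\vartheta_k).\end{aligned}\tag{9}$$

This is a linear scheme, and it reduces to P-FISTA when $w_0=1$. The idea of mixing velocities with different dampings comes from Aggregated Momentum [17].

Given a number $n$ of iterations and positive numbers $p_1,\dots,p_J$ with $\sum_jp_j\le1$, choose

$$m_k:=k,\quad N:=\frac{n(n+1)}2,\quad A_k:=\frac{R^2}{\delta_N}\Big(\frac kn\Big)^{6/5},\quad t_k:=\frac{A_k}{A_k-A_{k-1}},\quad\gamma_k:=\frac{A_k}{t_k^2},\tag{10}$$

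$$w_l:=\frac1{20}\sum_{j=l}^J2^{-(j-l)/6}p_j\quad(l\ge1),\qquad w_0:=1-\sum_{l\ge1}w_l\ \ge\frac12.\tag{11}$$

**Theorem 3** *Assume A1, A2, $J\ge1$ and $n\ge(LR/\sigma)^5$. Then (9)-(11) satisfies $\mathbb EF(\theta_n)\le C\delta_N$. If in addition $F\ge\frac{\mu_j}2\|\cdot-\theta_\star\|^2$ for some $j\in\{1,\dots,J\}$, then*

$$\frac1N\sum_{k=1}^nm_k\,\mathbb EF(\theta_k)\le C\,\frac{\delta_N}{2^jp_j}.$$

*When $g=0$, the same bound holds with $\vartheta_k$ in place of $\theta_k$.*

The algorithm does not know $j$, so $2^{-j}\Gamma_j\ge p_j/C$ for all $j$ at once. This is the converse of (8). The lower bound uses only one-dimensional quadratics with independent noise, whereas the converse holds in any dimension, with a penalty and with biased gradients.

For example, $p_j=1/2$ attains (5) at one prescribed curvature, with a universal constant. By (8), attaining it at all curvatures simultaneously costs a factor of order $J$, that is $\ln N$ for fixed $L,R,\sigma$. The choice $p_j=1/J$ loses no more than this.

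## 5. PROOFS

### 5.1. Proof of Theorem 1

Let $\|\cdot\|_{\rm F}$ be the Frobenius norm. We first recall Carleman's inequality [13], with its proof.

**Lemma 1** *If $T$ is a strictly lower triangular complex $N\times N$ matrix, then $\|(I+T)^{-1}\|^2\le\exp(1+\|T\|_{\rm F}^2)$.*

*Proof.* The singular values $s_1\ge\dots\ge s_N$ of $I+T$ have product one, and $\sum_is_i^2=N+\|T\|_{\rm F}^2$. Hence

$$s_N^{-2}=\prod_{i<N}s_i^2\le\exp\sum_{i<N}(s_i^2-1)\le\exp(1+\|T\|^2_{\rm F}).\qquad\square$$

*Step 1: growth of the bias polynomial.* The matrix $\mathsf K$ in (4) is strictly lower triangular. Thus $S_z:=(I+z\mathsf K)^{-1}$ and $P(z):=1-z\,b^\top S_z\mathbf 1$ are polynomials in $z\in\mathbb C$. Solving (4) gives

$$x=S_\lambda(R\mathbf 1-\sigma\mathsf K\xi),\qquad\hat\theta=RP(\lambda)-\sigma b^\top S_\lambda\xi.$$

Fix $\lambda\in]0,L]$ and set $T:=\lambda S_\lambda\mathsf K$, which is strictly lower triangular. Taking second moments,

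$$R^2P(\lambda)^2+\sigma^2\|S_\lambda^\top b\|^2\le\frac{2\delta}\lambda,\qquad\nu:=\frac{2\lambda N\mathcal M(\lambda)}{\sigma^2}=\frac{\lambda^2R^2}{\sigma^2}\|S_\lambda\mathbf 1\|^2+\|T\|_{\rm F}^2.$$

Write $z=\lambda(1+\chi)$. Then $S_z=(I+\chi T)^{-1}S_\lambda$ and $zS_z-\lambda S_\lambda=(z-\lambda)S_\lambda S_z$, so that

$$P(z)=P(\lambda)-\lambda\chi\,b^\top S_\lambda(I+\chi T)^{-1}S_\lambda\mathbf 1.$$

Lemma 1 and the inequality $s\le e^{(s^2-1)/2}$ yield

$$|P(z)|\le\sqrt{\frac{2\delta}{\lambda R^2}}\Big(1+\sqrt\nu\,|\chi|\,e^{(1+\nu|\chi|^2)/2}\Big)\le2\sqrt{\frac{2\delta}{\lambda R^2}}\;e^{\nu|\chi|^2}.\tag{12}$$

Now set $\Lambda:=\sqrt{LR^2/\delta}$ and

$$Q(\zeta):=\zeta\,P\Big(\frac{\zeta^2\delta}{R^2}\Big),\qquad u:=\ln\frac{|Q|}6,\qquad h(x):=\frac{18N\delta}{\sigma^2R^2}\,\mathcal M\Big(\frac{x^2\delta}{R^2}\Big).$$

The polynomial $Q$ is odd, has real coefficients, and $Q'(0)=1$. The function $u$ is subharmonic. Apply (12) with $\lambda=x^2\delta/R^2$. If $|\zeta|\le2x$, then $|\chi|\le3|\zeta-x|/x$. Since $4\sqrt2\le6$, we obtain

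$$u(\zeta)\le h(x)\,|\zeta-x|^2\qquad\text{for }0<x\le\Lambda,\ |\zeta|\le2x.\tag{13}$$

In particular, $u\le0$ on $[-\Lambda,\Lambda]$.

*Step 2: proof of a).* Let $D_r:=\{|\zeta|\le r,\ \mathrm{Im}\,\zeta\ge0\}$. Let $\ell(r)$ be the least $\ell\ge0$ such that $u\le\ell\,\mathrm{Im}\,\zeta$ on $D_r$, and $+\infty$ if there is none. The function $\ell$ is non-decreasing. By symmetry and Cauchy's estimate, $1=|Q'(0)|\le6e^{16\ell(16)}/16$, whence

$$\ell(16)\ge1/17.\tag{14}$$

Let $0<x\le\Lambda$. By (13), $u\le4x^2h(x)$ on $D_x$, while $u\le0$ on its diameter. The harmonic measure of the semicircle, seen from $\zeta\in D_{x/2}$, is

$$\frac2\pi\arctan\frac{2x\,\mathrm{Im}\,\zeta}{x^2-|\zeta|^2}\le\frac{2\,\mathrm{Im}\,\zeta}x.$$

The maximum principle for subharmonic functions (see [18]) therefore gives

$$\ell(x/2)\le8x\,h(x).\tag{15}$$

For $32\le x\le\Lambda$, (14) and (15) show that $x\,h(x)\ge1/136$. This is (5).

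*Step 3: proof of b).* Let $5\le j\le J-3$, $r:=2^j$ and $h_j:=\sup_{[r,\Lambda]}h$. We claim that

$$\frac1{\ell(r/2)}\ge\frac1{\ell(8r)}+\frac c{r\,h_j}.\tag{16}$$

Write $\ell:=\ell(8r)$, which is positive by (14). If $\ell\ge16rh_j$, then (16) follows from (15) with $x=r$.

Otherwise, set $\mathsf y:=\ell/(16h_j)\le r$ and consider the rectangle $\Pi:=[r,4r]\times[0,\mathsf y]\subset D_{8r}$. On $\Pi$, (13) with $x=\mathrm{Re}\,\zeta$ gives

$$u\le h_j(\mathrm{Im}\,\zeta)^2\le\ell\,\mathrm{Im}\,\zeta/16.$$

The superharmonic function $v:=\ell\,\mathrm{Im}\,\zeta-u$ is thus non-negative on $D_{8r}$, and at least $\ell\,\mathrm{Im}\,\zeta/2$ on $\Pi$.

Let $\omega$ be the harmonic measure of $[2r,3r]$ in the half-disc $D_{8r}$. By odd reflection and Hopf's lemma, $r\,\omega(\zeta)/\mathrm{Im}\,\zeta$ extends to a positive continuous function on the open disc of radius $8r$ with $[2r,3r]$ removed. By compactness and scaling, it lies between two positive universal constants on $D_{r/2}$ and on the segments $\{r,4r\}\times[0,r]$.

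It follows that $v\ge c\,\ell\,\mathsf y\,\omega$ on the boundary of $D_{8r}\setminus\Pi$:

- on the top of $\Pi$, because $v\ge\ell\mathsf y/2$ and $\omega\le1$;
- on the vertical sides of $\Pi$, because $\mathsf y\omega\le r\omega\le C\,\mathrm{Im}\,\zeta$;
- elsewhere, because $\omega=0$.

The minimum principle extends this inequality to the interior. On $D_{r/2}$ it gives $v\ge c\,\ell\,(\mathsf y/r)\,\mathrm{Im}\,\zeta$, so that $0<\ell(r/2)\le\ell\,(1-c\,\mathsf y/r)$. Taking inverses proves (16).

Summing (16) over $j$, the terms telescope, and

$$c\sum_{j=5}^{J-3}\frac1{2^jh_j}\le\frac4{\ell(16)}\le68.$$

At most three indices $j\in\{5,\dots,J\}$ remain, and each has $1/(2^jh_j)\le136$ by Step 2. Since $h_j=18N\delta\mathcal M_j/(\sigma^2R^2)$, this proves (6). $\square$

### 5.2. An energy inequality

From now on, translate so that $\theta_\star=0$. Set $G_k:=(\vartheta_k-\theta_k)/\gamma_k$. Assume that $\gamma_k\le1/L$ and that $f$ is $\mu$-strongly convex, with $\mu\ge0$. Since $G_k-H_k\in\partial g(\theta_k)$, convexity and the descent lemma give the standard inequality: for any $u\in\Theta$,

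$$F(\theta_k)\le F(u)+\langle G_k,\vartheta_k-u\rangle-\frac{\gamma_k}2\|G_k\|^2-\frac\mu2\|\vartheta_k-u\|^2-\langle\eta_k,\theta_k-u\rangle.\tag{17}$$

The two terms containing $G_k$ add up to $(\|\vartheta_k-u\|^2-\|\theta_k-u\|^2)/(2\gamma_k)$.

A superscript $\circ$ marks the result of iteration $k$ when $\eta_k$ is replaced with $0$. Then $\theta_k^\circ$ is $\mathcal F_{k-1}$-measurable, and $\|\theta_k-\theta_k^\circ\|\le\gamma_k\|\eta_k\|$ because the proximal map is non-expansive. By A2, for any square integrable $\mathcal F_{k-1}$-measurable $u$,

$$-\mathbb E\langle\eta_k,\theta_k-u\rangle\le\frac{\gamma_k\sigma^2}{m_k}+\frac\sigma{m_k}\big(\mathbb E\|\theta_k^\circ-u\|^2\big)^{1/2}.\tag{18}$$

In (9), absorb $\theta_0$ by taking $y_{0,0}:=\theta_0/w_0$. Set $a_k:=\gamma_kt_k$, $A_k:=\gamma_kt_k^2$, $A_0:=0$ and $z_k:=\sum_lw_ly_{l,k}$. Then

$$\tilde z_k=\sum_lw_l\rho_{l,k}y_{l,k-1},\qquad y_{l,k}=\rho_{l,k}y_{l,k-1}-a_kG_k,\qquad z_k=\tilde z_k-a_kG_k.$$

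With $\tau_{k-1}:=A_{k-1}-A_k+a_k$, define

$$V_k:=A_kF(\theta_k)+\frac12\sum_lw_l\|y_{l,k}\|^2,\qquad\mathcal D_k:=\tau_{k-1}F(\theta_{k-1})+\frac12\sum_lw_l(1-\rho_{l,k})\|y_{l,k-1}\|^2.$$

**Lemma 2** *Assume A1, A2, $w_0\ge1/2$ and $t_1=1$. Assume also $t_k\ge1$, $\gamma_k\le1/L$ and $\tau_{k-1}\ge0$ for $1\le k\le n$. Then*

$$V_k+\mathcal D_k\le V_{k-1}-a_k\langle\eta_k,z_k\rangle,\tag{19}$$

$$\max_{0\le k\le n}\mathbb E\Big[V_k+\sum_{i\le k}\mathcal D_i\Big]\le2R^2+2\sum_{k\le n}\frac{\sigma^2a_k^2}{m_k}+2\Big(\sum_{k\le n}\frac{\sigma a_k}{m_k}\Big)^2.\tag{20}$$

*Proof.* Take $\mu=0$ and $u=(1-1/t_k)\theta_{k-1}$ in (17), so that $\vartheta_k-u=\tilde z_k/t_k$ and $\theta_k-u=z_k/t_k$. Multiply by $A_k$, use $A_kF(u)\le(A_k-a_k)F(\theta_{k-1})$, and add the identity

$$\frac12\sum_lw_l\|y_{l,k}\|^2=\frac12\sum_lw_l\rho_{l,k}^2\|y_{l,k-1}\|^2-a_k\langle G_k,\tilde z_k\rangle+\frac{a_k^2}2\|G_k\|^2.$$

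As $\rho_{l,k}^2\le\rho_{l,k}$, this gives (19). With $\eta_k=0$, (19) and Jensen's inequality show that $\|z_k^\circ\|^2\le2V_{k-1}$. Hence, by (18),

$$\mathbb E[V_k+\mathcal D_k]\le\mathbb EV_{k-1}+\frac{\sigma^2a_k^2}{m_k}+\frac{\sigma a_k}{m_k}\sqrt{2\,\mathbb EV_{k-1}}.$$

The left side $M$ of (20) is therefore finite. Sum over $k$, then use $V_0\le R^2$ and $s\sqrt{2M}\le s^2+M/2$. $\square$

### 5.3. Proof of Theorem 2

Here $w_0=1$. For $k\ge2$ we have $0\le t_k-t_{k-1}\le1/2$, so $t_k^2-t_{k-1}^2\le t_k$. Thus $\tau_{k-1}\ge0$, and also $\beta_k\in[0,1]$.

a) The right side of (20) is bounded in $n$. Hence so is $A_n\mathbb EF(\theta_n)+\sum_{1\le k<n}\tau_k\mathbb EF(\theta_k)$. The weight $A_n$ is of order $n^{2\mathsf s}$. All the weights add up to $\sum_{k\le n}a_k$, which is of order $n^{1+\mathsf s}$. Convexity of $F$ concludes the proof.

b) Let $\mu\in]0,L]$ be a modulus of strong convexity of $f$ on a convex set containing $\Theta$ and all the $\vartheta_n$. This set can be taken deterministic and bounded when $\Theta$ is bounded. Set

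$$\kappa:=\mu/L,\qquad\epsilon:=\kappa^2/6,\qquad q_n:=\theta_n-(1-\epsilon)\theta_{n-1},\qquad W_n:=F(\theta_n)+\tfrac L2\|q_n\|^2.$$

With $u=(1-\epsilon)\theta_{n-1}$, (17) gives

$$W_n\le(1-\epsilon)F(\theta_{n-1})+\tfrac L2(1-\kappa)\|\vartheta_n-u\|^2-\langle\eta_n,q_n\rangle.$$

We have $\vartheta_n-u=\beta q_{n-1}+(1-\beta)\epsilon\theta_{n-1}$, where $\beta:=\beta_n/(1-\epsilon)\in[0,2]$. By Young's inequality,

$$(1-\kappa)\|\vartheta_n-u\|^2\le\Big(1-\frac\kappa2\Big)\beta^2\|q_{n-1}\|^2+\frac{2\epsilon^2}\kappa\|\theta_{n-1}\|^2.$$

Now $1-\kappa/2\le1-3\epsilon\le(1-\epsilon)^3$ and $\|\theta_{n-1}\|^2\le2F(\theta_{n-1})/\mu$. Therefore

$$W_n\le(1-2\epsilon/3)W_{n-1}-\langle\eta_n,q_n\rangle.$$

The last term is at most $\epsilon W_n/3+3\|\eta_n\|^2/(2\epsilon L)$, so

$$W_n\le(1-\epsilon/3)\,W_{n-1}+\frac2{\epsilon L}\|\eta_n\|^2.$$

By A2 and $m_n/m_{n-1}\to1$, the sequence $m_n\mathbb EW_n$ is bounded.

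c) Take the test problem with $\lambda=L/(2\sum_{k\le n}t_k)$. The means of the iterates follow the noiseless recursion. For that recursion, (19) gives $|z_k|\le R$. Since $\theta_k$ and $\vartheta_k$ are convex combinations of $z_0,\dots,z_k$, we get $|z_k-z_{k-1}|\le t_k\lambda R/L$. Hence $z_k\ge R/2$ and $\theta_k\ge R/2$ for $k\le n$. By Jensen's inequality,

$$\mathbb EF(\bar\theta_n)\ge\lambda R^2/8\ge LR^2/(16n^{1+\mathsf s}).$$

In the constrained problem, (3) reads $\theta_k=\max(0,-\eta_k)/L$, with $\eta_k\sim\mathcal N(0,\sigma^2/m_k)$. Thus $\mathbb E\bar\theta_n\ge\sigma/(L\sqrt{2\pi m_n})$, and Jensen's inequality gives the second bound. $\square$

### 5.4. Proof of Theorem 3

The symbols $\lesssim$ and $\asymp$ hide universal constants. Formulas (9)-(10) also define $\vartheta_{n+1}$, without any further draw.

*Step 1: a priori bounds.* By (10), $\tau_k=0$, $t_1=1$ and $5k/6\le t_k\le k$. It follows that $\gamma_k\le A_1\le Rn^{-1/5}/\sigma\le1/L$ and $\sigma a_k\lesssim R(k/n)^{1/5}$. Hence

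$$\sum_{k\le n}\frac{\sigma a_k}k\lesssim R,\qquad\sum_{k\le n}\frac{\sigma^2a_k^2}k\lesssim R^2.\tag{21}$$

Lemma 2 then gives

$$\max_{0\le k\le n}\mathbb EV_k\lesssim R^2,\qquad\sum_{k=0}^n\sum_lw_l(1-\rho_{l,k+1})\,\mathbb E\|y_{l,k}\|^2\lesssim R^2,\tag{22}$$

where the term $k=n$ of the sum is controlled by $\mathbb EV_n$. In particular, $\mathbb EF(\theta_n)\lesssim R^2/A_n=\delta_N$.

Set $U_k:=\mathbb E[F(\theta_k)+\gamma_k\|G_k\|^2/2]$. Since $A_k\gamma_k=a_k^2$ and $a_kG_k=\tilde z_k-z_k$, (22) implies

$$A_kU_k\lesssim R^2.\tag{23}$$

When $g=0$, smoothness gives $F(\vartheta_k)\le2F(\theta_k)+L\|\vartheta_k-\theta_k\|^2$, so $\mathbb EF(\vartheta_k)\le2U_k$. It is therefore enough to bound $\sum_kkU_k$.

*Step 2: a bound on one block.* Let $B=\{K,\dots,K'-1\}\subset\{1,\dots,n\}$ with $K'\le2K$. Let $i\in\{1,\dots,j\}$ be such that $\alpha:=2^i$ satisfies $\alpha^2\le\mu_jA_K$. We prove that $X\lesssim\varepsilon$, where

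$$X^2:=\frac1K\sum_{k\in B}A_kU_k,\qquad\varepsilon^2:=\frac{R^2}{w_i\,\alpha}.$$

As $\mu_jA_K\le K^{6/5}$, we have $2\le\alpha\le K$. For $K\le k\le K'$, it follows that $t_k\asymp K$, $A_{k-1}\asymp A_K$, and

$$1-\rho_{l,k}\le\alpha/K\quad(l\le i),\qquad1-\rho_{l,k}\ge\alpha/(3K)\quad(l\ge i).$$

For a random sequence $\phi$, write $[\phi]^2:=K^{-1}\sum_{k\in B}\mathbb E\|\phi_k\|^2$. The growth condition on $F$ and the identity $\vartheta_k=\theta_k+a_kG_k/t_k$ give

$$\alpha[\theta]+\alpha[\vartheta]+[aG]\lesssim X.\tag{24}$$

The growth condition, (22) and $\|\vartheta_k\|\le\|\theta_{k-1}\|+\|\tilde z_k\|/t_k$ give

$$\mathbb E\|\vartheta_k\|^2\lesssim R^2/\alpha^2\qquad(K\le k\le K').\tag{25}$$

Set $y_k:=y_{i,k}$, $\bar w:=\sum_{l<i}w_l$ and

$$\psi_k:=\sum_{l<i}w_l(y_{l,k}-y_k),\qquad\mathsf d_k:=\sum_{l<i}w_l(1-\rho_{l,k+1})y_{l,k},\qquad\mathsf e_k:=\sum_{l\ge i}w_l\rho_{l,k+1}y_{l,k}.$$

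By (22) and the Cauchy-Schwarz inequality,

$$[y]+[\mathsf e]\lesssim\varepsilon,\qquad[\mathsf d]\lesssim\alpha\varepsilon/K.\tag{26}$$

The same bounds hold for the shifted sequences $y_{k-1}$ and $\mathsf d_{k-1}$.

Let $v_k:=t_{k+1}(\vartheta_{k+1}-\vartheta_k)$. The recursion (9) yields

$$v_k=\psi_k+\bar wy_k-\mathsf d_k+\mathsf e_k-\theta_k-\frac{t_{k+1}}{t_k}a_kG_k,$$

so that $[v-\psi]\lesssim\varepsilon+X$. We now use the summation by parts

$$\sum_{k\in B}\Big(\langle\phi_k-\phi_{k-1},\vartheta_k\rangle+\frac{\langle\phi_k,v_k\rangle}{t_{k+1}}\Big)=\langle\phi_{K'-1},\vartheta_{K'}\rangle-\langle\phi_{K-1},\vartheta_K\rangle\tag{27}$$

with $\phi=\psi$ and with $\phi=y$. In both cases $\mathbb E\|\phi_k\|^2\lesssim R^2/w_i$ by (22). By (25), the expectation of the right side is $O(\varepsilon^2)$.

For $\phi=\psi$, the terms in $G_k$ cancel:

$$\psi_k-\psi_{k-1}=\bar w(1-\rho_{i,k})y_{k-1}-\mathsf d_{k-1}.$$

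Thus (24), (26) and (27) give $[\psi]^2\lesssim\varepsilon^2+\varepsilon X+[\psi](\varepsilon+X)$. Hence $[\psi]+[v]\lesssim\varepsilon+X$.

For $\phi=y$, we have $y_k-y_{k-1}=-(1-\rho_{i,k})y_{k-1}-a_kG_k$, and (27) gives

$$\sum_{k\in B}a_k\,\mathbb E\langle G_k,\vartheta_k\rangle\lesssim\varepsilon^2+\alpha\varepsilon[\vartheta]+[y][v]\lesssim\varepsilon^2+\varepsilon X.$$

Finally, take $u=0$ and $\mu=0$ in (17). With $\eta_k=0$ it shows that $\|\theta_k^\circ\|\le\|\vartheta_k\|$. Together with (18), it then gives

$$U_k\le\mathbb E\langle G_k,\vartheta_k\rangle+\frac{\gamma_k\sigma^2}k+\frac\sigma k\big(\mathbb E\|\vartheta_k\|^2\big)^{1/2}.$$

Multiply by $a_k\asymp A_k/K$ and sum over $B$. By (21) and (25),

$$X^2\lesssim\varepsilon^2+\varepsilon X+R^2/K+R^2/\alpha\lesssim\varepsilon^2+\varepsilon X.$$

This proves $X\lesssim\varepsilon$.

*Step 3: sum over the blocks.* We have $\mu_jA_k=4^j(k/n)^{6/5}$. Split $\{1,\dots,n\}$ into $I_0:=\{k:\mu_jA_k<4\}$ and the sets $I_i:=\{k:4^i\le\mu_jA_k<4^{i+1}\}$ for $1\le i\le j$. For $k\in I_i$ with $i\ge0$,

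$$k^2R^2/A_k=n^2\delta_N(k/n)^{4/5}\lesssim N\delta_N\,2^{4(i-j)/3}.$$

On $I_0$, (23) gives $kU_k\lesssim\delta_Nn^{6/5}k^{-1/5}$, and the sum of these terms is $O(N\delta_N2^{-4j/3})$. Each other $I_i$ is a union of at most two blocks to which Step 2 applies. Such a block contributes $O(K^2\varepsilon^2/A_K)$. Therefore

$$\frac1N\sum_{k\le n}kU_k\lesssim\delta_N\sum_{i=0}^j\frac{2^{4(i-j)/3}}{2^iw_i}=\frac{\delta_N}{2^j}\sum_{i=0}^j\frac{2^{-(j-i)/3}}{w_i}.$$

By (11), $w_i\ge2^{-(j-i)/6}p_j/20$ for $0\le i\le j$. The last sum is thus $O(1/p_j)$. $\square$

## 6. REFERENCES

[1] G. Fort, L. Risser, Y. Atchadé, and E. Moulines, "Stochastic FISTA algorithms: so fast?," in *IEEE Statistical Signal Processing Workshop*, 2018.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] Y. F. Atchadé, G. Fort, and E. Moulines, "On perturbed proximal gradient algorithms," *J. Mach. Learn. Res.*, vol. 18, 2017.

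[4] G. Fort, E. Ollier, and A. Samson, "Stochastic proximal gradient algorithms for penalized mixed models," arXiv:1704.08891, 2017.

[5] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, vol. 133, 2012.

[6] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[7] T. van Erven and W. M. Koolen, "MetaGrad: multiple learning rates in online learning," in *NeurIPS*, 2016.

[8] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *NeurIPS*, 2011.

[9] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares," in *NeurIPS*, 2019.

[10] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

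[11] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Automat. Control*, 2025.

[12] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *ICML*, 2016.

[13] T. Carleman, "Zur Theorie der linearen Integralgleichungen," *Math. Z.*, vol. 9, 1921.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[15] J.-F. Aujol and C. Dossal, "Stability of over-relaxations for the forward-backward algorithm, application to FISTA," *SIAM J. Optim.*, vol. 25, 2015.

[16] B. Li, B. Shi, and Y.-X. Yuan, "Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity," *SIAM J. Optim.*, vol. 34, 2024.

[17] J. Lucas, S. Sun, R. Zemel, and R. Grosse, "Aggregated momentum: stability through passive damping," in *ICLR*, 2019.

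[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
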